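# Attainable Sets and Minimal Times for Quantum Ensembles with Dispersed Field Amplitude

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note describes the targets that a continuum of bilinear Schrödinger equations, differing by the amplitude $\alpha$ of the field, can approach with controls bounded in $L^1$. We assume that the coupling operator is bounded and that enough simple eigenvalues are joined by non-degenerate transitions (all pairs, or all pairs of opposite parity). The rest of the spectrum is arbitrary. A finite block of the propagator then has finite cost if and only if it is an entire function of $\alpha$ of exponential type, contractive on the real axis, that satisfies explicit algebraic conditions. The cost is comparable to the type. The proof goes through a driftless system whose minimal time equals the type. As an application, we solve the time-optimal amplitude-robust inversion of a resonant two-level system, on every band and to every order.

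## I. INTRODUCTION

### A. Control of quantum systems

A particle in a potential $V$, driven by an electric field $u$ through a dipole $W$, obeys the equation $\mathrm i\partial_t\psi=(-\Delta+V+u(t)W)\psi$. For bounded $W$, exact controllability in $L^2$ fails [1], while approximate controllability holds under weak spectral conditions [2]. Descriptions of the attainable set, such as [3], are much harder to obtain.

### B. Ensemble controllability

In a sample, the field seen by each particle is multiplied by a factor $\alpha$. One control must therefore steer all the systems

$$\frac{\mathrm d\psi}{\mathrm dt}=A\psi+u(t)\,\alpha B\psi,\qquad \alpha\in[0,1].\tag{1}$$

Li and Khaneja [4] proved approximate controllability of such ensembles of spins. Chambrion [5] showed, in infinite dimension, that the moduli of a $2\times2$ block of the propagator can approach those of a continuous unitary curve starting at the identity. He conjectured an extension to $N$ levels, and observed that his controls converge too slowly to be usable. Adiabatic methods have since given further approximate results [6], [7], [8]. These works do not determine which targets can be reached with finite resources. Analyticity in the parameter is a known obstruction [9].

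Minimal times are known in special cases only, even for two levels. Low, Yoder and Chuang [10] characterized the propagators of finite sequences of pulses of *equal area*, and optimized within that class. For arbitrary pulses, Van Damme, Ansel, Glaser and Sugny [11] used the maximum principle to compute time-optimal inversions for the first three orders of robustness, the first one analytically (see also [12]). They noticed that the times grow linearly with the order.

### C. Framework and notations

Let $H$ be a separable Hilbert space. Let $A$ and $B$ be skew-adjoint operators on $H$, with $B$ bounded. For $u\in L^1([0,T],\mathbf R)$, we write $\Upsilon^{u,\alpha}$ for the propagator of (1) at time $T$.

Fix orthonormal eigenvectors $\phi_1,\dots,\phi_M$ of $A$, with *simple* eigenvalues $-\mathrm i\lambda_j$. Let $b_{jk}=\langle\phi_j,B\phi_k\rangle$, and let $E$ be the spectral measure of $\mathrm iA$. An ordered pair $(j,k)$ of distinct indices is *addressable* if

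$$b_{jk}\neq0\quad\text{and}\quad E(\{\lambda_l+\lambda_j-\lambda_k\})B\phi_l=0\ \text{ for all } l\le M,\ l\ne k .$$

The second condition holds when no other pair of eigenvalues has the gap $|\lambda_j-\lambda_k|$. The eigenvalues may be embedded in the continuous spectrum. Fix $N\ge1$. We consider two situations.

**Assumption 1.** $M\ge6N$, and every pair is addressable.

**Assumption 2.** There is a unitary involution $J$ that commutes with $A$ and anticommutes with $B$. At least $3N$ of the $\phi_j$ are even ($J\phi_j=\phi_j$) and at least $3N$ are odd. Every pair of opposite parities is addressable.

On a bounded domain, Assumption 1 holds for every $N$ with generic $V,W\in L^\infty$. Indeed, the gaps are distinct for generic $V$ [13], and each $b_{jk}$ is a nonzero linear form in $W$. Assumption 2 is the counterpart for an even potential and an odd dipole.

Let $\pi_N$ be the orthogonal projection on $\mathcal L_N=\operatorname{span}(\phi_1,\dots,\phi_N)$. Let $\mathbf T_N$ be the closure of $\{e^{tA}|_{\mathcal L_N}:t\in\mathbf R\}$, and let $D_N=\operatorname{diag}(b_{11},\dots,b_{NN})$. The *cost* of a curve $K$ of $N\times N$ matrices is

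$$\mathcal C(K)=\inf\Big\{\liminf_n\|u_n\|_{L^1}:\ \pi_N\Upsilon^{u_n,\alpha}\pi_N\to K(\alpha)\text{ uniformly on }[0,1]\Big\}.$$

The durations are free, and $\inf\emptyset=+\infty$.

Finally, $\mathcal B_\sigma$ denotes the set of entire matrix functions such that $\|K(\alpha)\|\le e^{\sigma|\operatorname{Im}\alpha|}$ on $\mathbf C$. By the Phragmén–Lindelöf principle, these are the functions of exponential type at most $\sigma$ that are contractive on $\mathbf R$. We write $\sigma(K)$ for the type. Given an involution $J$, we call $K$ *symmetric* if $JK(-\alpha)J=K(\alpha)$.

### D. Main result

**Proposition 1.** *Under Assumption 1 or Assumption 2, $\mathcal C(K)$ is finite if and only if the following conditions hold:*

1. *$K$ extends to an element of some $\mathcal B_\sigma$;*
2. *$K(0)\in\mathbf T_N$;*
3. *under Assumption 1, the diagonal of $K(0)^{-1}K'(0)$ is a real multiple of $D_N$; under Assumption 2, $K$ is symmetric.*

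*In that case,*
$$\sigma(K)/\|B\|\le\mathcal C(K)\le C\,\sigma(K),$$
*where $C$ depends only on the $b_{jk}$, $j,k\le M$. The upper bound is obtained with controls that tend to zero uniformly.*

This is a nonlinear Paley–Wiener theorem. It prescribes phases as well as moduli, and $K$ need not be unitary. Two exact results come with it.

- For two classes of driftless ensembles in any finite dimension, we determine the set reached exactly at each time (Proposition 2).
- For a resonant two-level system, we find the minimal time of robust inversion for every band and tolerance, and for every order. We also find all the optimal propagators and count the optimal pulses (Proposition 7). The slope of the growth noticed in [11] is four times the Laplace limit $0.6627\ldots$

Several tools come from operator theory. Without symmetry, the existence part of Proposition 2 is in substance Potapov's multiplicative representation theorem [14]. Its uniqueness part is a form of the Brodskii–Kisilevskii unicellularity criterion [15], and its discrete two-level analogue is in [10]. The additions made here are a factorization that respects parity, a doubling argument that removes the directions a scalar control cannot produce, and the solution of the extremal problems.

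### E. Content of the paper

Section II solves the driftless problem. Section III transfers the solution to (1) and proves Proposition 1. Section IV treats time-optimal inversion.

## II. FINITE DIMENSIONAL PRELIMINARIES

### A. Notations and result

Let $\mathfrak v$ be either $\mathfrak u(d)$ or $\mathfrak p_J=\{\Omega\in\mathfrak u(d):J\Omega J=-\Omega\}$, where $J$ is a unitary involution of $\mathbf C^d$. We consider the auxiliary system

$$\partial_tY_t(\alpha)=\alpha\,\Omega(t)Y_t(\alpha),\qquad Y_0=I.\tag{2}$$

A control $\Omega$ is *admissible* if it is measurable, takes values in $\mathfrak v$, and has operator norm at most $1$.

**Proposition 2.** *A function $Y$ equals $Y_T$ for some admissible control if and only if $Y\in\mathcal B_T$, $Y$ is unitary on $\mathbf R$, $Y(0)=I$ and, when $\mathfrak v=\mathfrak p_J$, $Y$ is symmetric. In particular, the minimal time needed to reach $Y$ is $\sigma(Y)$.*

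*If $d=2$ and $\mathfrak v=\mathfrak p_J$ with $J=\operatorname{diag}(1,-1)$, the time-optimal control is unique and has norm $1$ almost everywhere.*

Write $K^\#(\alpha)=K(\bar\alpha)^*$ and $e_t(\alpha)=e^{\mathrm it\alpha}$. Let $H^p$ denote the Hardy spaces of the upper half-plane, and let $\mathcal H\subset L^2(\mathbf R,\mathbf C^d)$ be the vector valued $H^2$. A closed subspace is *invariant* if it is stable under multiplication by scalar $H^\infty$ functions. We use four classical facts [16], [17], [18].

- **(F1)** If $K\in\mathcal B_\sigma$, then $\|K^{(k)}(0)\|\le\sigma^k$ (Bernstein).
- **(F2)** An invariant subspace of $\mathcal H$ that contains some $e_t\mathcal H$ equals $\Theta\mathcal H$, with $\Theta\in H^\infty$ unitary almost everywhere on $\mathbf R$. The function $\Theta$ is unique up to a constant unitary right factor (Beurling–Lax).
- **(F3)** A nonzero weak-$*$ closed ideal of $H^\infty$ equals $\theta H^\infty$, with $\theta$ inner.
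- **(F4)** An entire square matrix function of type at most $2\sigma$, bounded and nonnegative on $\mathbf R$, equals $G^\#G$ with $G$ square, entire and of type at most $\sigma$ (Akhiezer, Rosenblum–Rovnyak).

### B. Construction of the trajectory

**Lemma 3.** *Let $t\ge0$. A measurable unitary valued function $Z$ on $\mathbf R$ extends to an element of $\mathcal B_t$ if and only if $e_t\mathcal H\subset Z\mathcal H\subset e_{-t}\mathcal H$. Every invariant subspace between $e_t\mathcal H$ and $e_{-t}\mathcal H$ equals $Z\mathcal H$ for exactly one such $Z$ with $Z(0)=I$.*

*Proof.* The inclusions mean that $e_tZ$ and $e_tZ^*$ belong to $H^\infty$. Equivalently, $Z$ has a holomorphic extension to each half-plane, bounded by $e^{t|\operatorname{Im}\alpha|}$. The two extensions glue by Morera's theorem. For the second statement, multiply the subspace by $e_t$ and apply (F2). ∎

Let $Y\in\mathcal B_T$ be unitary on $\mathbf R$, with $Y(0)=I$. We obtain a trajectory by truncating the subspace $\mathcal M=Y\mathcal H$ from both sides:

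$$\mathcal M_t=\overline{(\mathcal M\cap e_{-t}\mathcal H)+e_t\mathcal H},\qquad0\le t\le T.\tag{3}$$

The next lemma says that the two truncations commute. It is an instance of the modular law for invariant subspaces (see [19]), and we give a direct proof.

**Lemma 4.** $\mathcal M_t=\overline{\mathcal M+e_t\mathcal H}\,\cap\,e_{-t}\mathcal H$.

*Proof.* Put $\mathcal S=\mathcal M+e_t\mathcal H$. Since $e_t\mathcal H\subset e_{-t}\mathcal H$,
$$\mathcal S\cap e_{-t}\mathcal H=(\mathcal M\cap e_{-t}\mathcal H)+e_t\mathcal H.$$
It is therefore enough to show that every $f\in\overline{\mathcal S}\cap e_{-t}\mathcal H$ lies in $\mathcal M_t$.

By Lemma 3, $\overline{\mathcal S}=Z\mathcal H$. The $d\times2d$ matrix $G=Z^{-1}[\,Y\ \ e_tI\,]$ belongs to $H^\infty$, and it maps $\mathcal H\oplus\mathcal H$ onto the dense subspace $Z^{-1}\mathcal S$ of $\mathcal H$. Let $\delta$ be a $d\times d$ minor of $G$. Cramer's rule gives $\delta\overline{\mathcal S}\subset\mathcal S$, hence $\delta f\in\mathcal M_t$.

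The ideal $\{\varphi\in H^\infty:\varphi f\in\mathcal M_t\}$ is weak-$*$ closed and contains $e_{2t}$. By (F3) it equals $\theta H^\infty$, and $\theta$ divides all the minors $\delta$.

Choose $2d\times d$ matrices $X_n$, with entries in $H^2$, such that $GX_n\to(\alpha+\mathrm i)^{-1}I$ in $H^2$. By Hölder's inequality, $\det GX_n\to(\alpha+\mathrm i)^{-d}$ in $H^{2/d}$. By the Cauchy–Binet formula, each $\det GX_n$ lies in the closed subspace $\theta H^{2/d}$. The limit is outer, so $\theta$ is constant and $f\in\mathcal M_t$. ∎

*Proof of Proposition 2.*

**Necessity.** The Dyson series shows that $Y_T$ is entire. Since $\Omega$ is skew-adjoint, $Y_T$ is unitary on $\mathbf R$, and Gronwall's lemma gives

$$\|Y_T(\alpha)\|\le\exp\Big(|\operatorname{Im}\alpha|\int_0^T\|\Omega\|\Big).\tag{4}$$

If $\Omega$ takes values in $\mathfrak p_J$, then $JY_t(-\alpha)J$ also solves (2), so $Y_T$ is symmetric.

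**Sufficiency.** By Lemma 3, $\mathcal M_t=Z_t\mathcal H$ with $Z_t(0)=I$. We have $Z_0=I$ and $Z_T=Y$. For $h=|t-s|$, definition (3) gives $e_h\mathcal M_t\subset\mathcal M_s$ and $e_h\mathcal M_s\subset\mathcal M_t$. Hence $Z_s^{-1}Z_t\in\mathcal B_h$.

Set $Y_t=Z_{T-t}^{-1}Y$ and $\Gamma(t)=\partial_\alpha Y_t(0)\in\mathfrak u(d)$. Then $Y_0=I$, $Y_T=Y$ and $Y_tY_s^{-1}\in\mathcal B_h$. By (F1), $\|\Gamma(t)-\Gamma(s)\|\le h$ and
$$\big\|Y_tY_s^{-1}-I-\alpha(\Gamma(t)-\Gamma(s))\big\|\le e^{h|\alpha|}-1-h|\alpha|.$$
Thus $Y_t(\alpha)$ is Lipschitz in $t$ and solves (2) with $\Omega=\Gamma'$, which has norm at most $1$.

Assume now that $Y$ is symmetric. For a closed subspace $\mathcal N$, let
$$\tau\mathcal N=\{Jf(-\,\cdot):f\in\mathcal N\}^\perp.$$
The map $\tau$ exchanges closed sums and intersections. The reflection $\alpha\mapsto-\alpha$ sends $\mathcal H$ onto $\mathcal H^\perp$, so $\tau(Z\mathcal H)=JZ(-\,\cdot)J\,\mathcal H$ for every unitary valued $Z$. In particular, $\tau\mathcal M=\mathcal M$ and $\tau(e_t\mathcal H)=e_{-t}\mathcal H$. Lemma 4 then says exactly that $\tau\mathcal M_t=\mathcal M_t$. By uniqueness in Lemma 3, $Z_t$ is symmetric. So is $Y_t$, and therefore $\Gamma(t)\in\mathfrak p_J$.

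**Uniqueness.** Let $d=2$ and $T=\sigma(Y)$, and let $(Y_t)$ be any admissible trajectory ending at $Y$. The control is traceless, so $\det Y_t=1$. Fix $t$ and put $Z=YY_{T-t}^{-1}$. Then $Z\in\mathcal B_t$ and $Y^{-1}Z\in\mathcal B_{T-t}$, whence
$$e_t\mathcal H\subset Z\mathcal H\subset e_{-t}\mathcal H\cap e_{t-T}Y\mathcal H.$$
By Lemma 3, the last space equals $X\mathcal H$, where $X(0)=I$ and $X$ depends only on $Y$ and $t$. We show that $Z=X$.

The function $\det X$ has exponential type, has no zero, and is unimodular on $\mathbf R$. So it equals $e_{-c}$ for some real $c$. Since $X^{-1}Z\in H^\infty$ has determinant $e_c$, we have $c\ge0$.

The functions $\Theta_1=e_tX$ and $\Theta_2=e_{T-t}Y^{-1}X$ belong to $H^\infty$, and $\det\Theta_2=e_{2T-2t-c}$. Therefore
$$e_{T-c}Y=\Theta_1\operatorname{adj}\Theta_2\in H^\infty.$$
As $Y^{-1}=\operatorname{adj}Y$, we also have $e_{T-c}Y^{-1}\in H^\infty$. Hence $\sigma(Y)\le T-c$, which forces $c=0$.

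It follows that $X^{-1}Z$ and its inverse both belong to $H^\infty$. So $Z\mathcal H=X\mathcal H$ and $Z=X$. The trajectory is thus determined by $Y$, and so is the control. Finally, (4) gives $\int_0^T\|\Omega\|\ge T$, so $\|\Omega\|=1$ almost everywhere. ∎

### C. Removing the forbidden directions

Averaging in (1) will produce only one diagonal direction, and under Assumption 2 no transition between levels of equal parity. We use spare levels to avoid the missing directions. Below, $\operatorname{diag}X$ is the diagonal part of the matrix $X$.

**Lemma 5.** *Let $K\in\mathcal B_\sigma$ be $N\times N$, with $K(0)=I$. In each of the following cases, $K$ is a principal block of the final propagator of (2) in dimension $6N$, for a control of norm at most $1$ and duration at most $4\sigma$.*

*(a) If $\operatorname{diag}K'(0)=0$, the control can be chosen with zero diagonal.*

*(b) If $K$ is symmetric for a diagonal $J$, the control can be chosen to anticommute with a diagonal involution that extends $J$ and has $3N$ entries of each sign.*

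*Proof.* We start with a standard unitary dilation. By (F4), $I-K^\#K=G^\#G$, and $G(0)=0$. Put
$$L=\begin{pmatrix}K\\G\end{pmatrix},\qquad S=\begin{pmatrix}I-LL^\#&L\\L^\#&0\end{pmatrix},\qquad Y(\alpha)=S(\alpha)S(0).$$
On $\mathbf R$, $L$ is an isometry and $S$ is a unitary involution. The matrix $S(0)$ exchanges the first and third blocks of size $N$. Thus $Y\in\mathcal B_{2\sigma}$ is unitary on $\mathbf R$, $Y(0)=I$, and the diagonal blocks of $Y$ are $K$, $I-GG^\#$ and $K^\#$.

Proposition 2 gives an admissible control $\Omega_0:[0,2\sigma]\to\mathfrak u(3N)$ that reaches $Y$. We now work in $\mathbf C^{3N}\otimes\mathbf C^2$, with the orthogonal projections
$$\Pi_\pm=\frac12\begin{pmatrix}1&\pm1\\\pm1&1\end{pmatrix},$$
and we take the block on $\mathbf C^N\otimes(1,0)$.

(a) Since $\Pi_+$ and $\Pi_-$ have the same diagonal, the two controls
$$\Omega_\pm=\Omega_0\otimes\Pi_\pm-(\operatorname{diag}\Omega_0)\otimes\Pi_\mp$$
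have zero diagonal. Diagonal matrices commute, and $\int\operatorname{diag}\Omega_0=\operatorname{diag}Y'(0)=0$. Hence $\Omega_\pm$ reaches $Y\otimes\Pi_\pm+I\otimes\Pi_\mp$. The concatenation of $\Omega_+$ and $\Omega_-$ reaches $Y\otimes I_2$.

(b) Let $\hat J=J\oplus I_{2N}$. The control $\Omega_0\otimes\Pi_+-\hat J\Omega_0\hat J\otimes\Pi_-$ anticommutes with $\hat J\otimes\operatorname{diag}(1,-1)$. It reaches
$$Y(\alpha)\otimes\Pi_++\hat JY(-\alpha)\hat J\otimes\Pi_-,$$
whose block is $\frac12\big(K(\alpha)+JK(-\alpha)J\big)=K(\alpha)$. ∎

## III. INFINITE DIMENSIONAL ESTIMATES

### A. Heuristic of the proof

A bound on $\|u\|_{L^1}$ bounds the growth of the propagator for complex $\alpha$, and this bound survives in the limit. Conversely, a weak field oscillating at the addressable frequencies imitates (2), with an $L^1$ norm that does not grow with the precision. The imitation is the usual averaging argument (see [20], [5]), which we prove in the form needed here.

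### B. Averaging

**Lemma 6.** *Let $\Omega=cD_M+\Omega_1$ on $[0,S]$. Assume that $c$ is real, that $\Omega_1$ is skew-adjoint with nonzero entries only at addressable pairs, and that both are bounded and measurable. For $0\le t\le nS$, set*
$$u_n(t)=\frac1n\Big(c(t/n)+\sum_{(j,k)\text{ addressable}}\frac{(\Omega_1)_{jk}(t/n)}{b_{jk}}\,e^{\mathrm i(\lambda_k-\lambda_j)t}\Big).$$
*Then $u_n$ is real, and the restriction of $e^{-nSA}\Upsilon^{u_n,\alpha}$ to $\mathcal L_M$ tends to $Y_S(\alpha)$, uniformly in $\alpha\in[0,1]$.*

*Proof.* The terms $(j,k)$ and $(k,j)$ are conjugate, so $u_n$ is real. Let $X_n(s)$ be the propagator of (1) at time $ns$, multiplied on the left by $e^{-nsA}$. In the strong sense,
$$X_n'=\alpha G_nX_n,\qquad G_n(s)=nu_n(ns)\,e^{-nsA}Be^{nsA}.$$
The norms of $G_n$ and $\Omega$ are bounded by a constant $\kappa$ independent of $n$. Let $R_n(s):\mathcal L_M\to H$ be the restriction of $\int_0^s(G_n-\Omega)$.

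A term $\gamma(t/n)e^{\mathrm i\omega t}/n$ of $u_n$ contributes to $\int_0^sG_n\phi_l$ the vector
$$\int_{\mathbf R}\Big(\int_0^s\gamma(r)e^{\mathrm inr(\lambda-\lambda_l+\omega)}\mathrm dr\Big)\mathrm dE(\lambda)B\phi_l.$$
By the Riemann–Lebesgue lemma and dominated convergence, this vector tends to $\big(\int_0^s\gamma\big)E(\{\lambda_l-\omega\})B\phi_l$.

For $\omega=0$, simplicity gives $E(\{\lambda_l\})B\phi_l=b_{ll}\phi_l$. For $\omega=\lambda_k-\lambda_j$, addressability gives $E(\{\lambda_l-\omega\})B\phi_l=\delta_{kl}b_{jk}\phi_j$. Hence $R_n(s)\to0$. The convergence is uniform, because the $R_n$ are uniformly Lipschitz.

On $\mathcal L_M$ we have $(X_n^*Y_s)'=-\alpha X_n^*R_n'Y_s$. An integration by parts yields
$$\|X_n(S)|_{\mathcal L_M}-Y_S\|\le(1+2\kappa S)\sup_s\|R_n(s)\|,$$
and the right-hand side does not depend on $\alpha$. ∎

### C. Proof of Proposition 1

**Necessity.** Let $K_n=\pi_N\Upsilon^{u_n,\alpha}\pi_N$ tend to $K$ on $[0,1]$, with $\|u_n\|_{L^1}\to L<\infty$. In the interaction picture, the proof of (4) shows that $K_n\in\mathcal B_{\|B\|\|u_n\|_{L^1}}$. By Vitali's theorem, $K_n$ converges locally uniformly on $\mathbf C$ to an extension of $K$ that belongs to $\mathcal B_{L\|B\|}$. This gives condition 1 and the lower bound.

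Each $K_n(0)$ lies in $\mathbf T_N$. The diagonal of $K_n(0)^{-1}K_n'(0)$ is $(\int u_n)D_N$. Under Assumption 2, $J\Upsilon^{u,-\alpha}J=\Upsilon^{u,\alpha}$. These three properties pass to the limit and give conditions 2 and 3.

**Sufficiency.** Waiting with $u=0$ has no cost. It multiplies the block by an element of $\mathbf T_N$ that does not depend on $\alpha$, and $\{e^{tA}|_{\mathcal L_N}:t\ge0\}$ is dense in this compact group. We may therefore assume $K(0)=I$ and disregard the factor $e^{-nSA}$ in Lemma 6. Put $\sigma=\sigma(K)$.

Under Assumption 2, apply Lemma 5(b). Identify the $6N$ basis vectors with eigenvectors $\phi_j$ of matching parities, so that the block corresponds to $\mathcal L_N$. The control then involves only addressable pairs, and Lemma 6 applies.

Under Assumption 1, write $\operatorname{diag}K'(0)=rD_N$, with $r=0$ if $D_N=0$. By (F1), $\|rD_N\|\le\sigma$. Thus $Ke^{-\alpha rD_N}$ belongs to $\mathcal B_{2\sigma}$ and satisfies the hypothesis of Lemma 5(a). Apply the constant control $rD_M$ for one unit of time, and then the control given by that lemma. The resulting block is $K$, and Lemma 6 applies.

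In both cases, $\|u_n\|_\infty\to0$ and
$$\|u_n\|_{L^1}\le\sigma\Big(\frac1{\|D_N\|}+8\sum_{(j,k)\text{ addressable}}\frac1{|b_{jk}|}\Big),$$
where the first term is omitted if $D_N=0$. ∎

If $K$ is unitary on $[0,1]$, its extension is unitary on $\mathbf R$ and the dilation is unnecessary. Then $M\ge2N$ suffices in Assumption 1. In Assumption 2 no spare level is needed, since Proposition 2 applies directly.

## IV. EXAMPLE: TIME-OPTIMAL ROBUST INVERSION

### A. Modeling

A two-level system, driven at resonance by a complex field $v$, is described in the rotating frame by

$$\partial_tY_t=\frac\alpha2\begin{pmatrix}0&-\bar v\\v&0\end{pmatrix}Y_t,\qquad|v|\le1,\qquad Y_T=\begin{pmatrix}p&-q^\#\\q&p^\#\end{pmatrix}.\tag{5}$$

This is the model of [11] without detuning. Lemma 6 transfers its trajectories to any addressable transition of (1), for instance between the two lowest even states of the planar molecule of [5].

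By Proposition 2, the pair $(p,q)$ is reached at time $T$ if and only if

$$p,q\in\mathcal B_{T/2},\quad p\text{ is even},\quad q\text{ is odd},\quad p(0)=1,\quad pp^\#+qq^\#=1.\tag{6}$$

The probability of remaining in the initial state is $|p(\alpha)|^2$. We rescale $\alpha$ so that the smallest relevant amplitude is $1$, and we minimize $T$ under one of two constraints.

- **Band problem** ($\rho\ge1$, $0<\varepsilon<1$): $|p|\le\varepsilon$ on $[1,\rho]$.
- **Order problem** ($m\ge1$): $p(\alpha)=O((\alpha-1)^m)$. This is robustness of order $m-1$ in [11].

### B. Result

Given $m\ge1$, $0\le\varepsilon<1$ and $h\in[\varepsilon,1]$, define
$$c_1=\dots=c_{m-1}=\varepsilon,\qquad c_m=h,\qquad c_k=1\quad(k>m).$$
Let $g$ be the number of indices such that $c_k<1$.

We use the theorem of MacLane and Vinberg [21, Theorem 2]. It provides a real entire function $F$ of the Laguerre–Pólya class with the following properties:

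- its zeros are $w_1\le w_2\le\cdots$, and it decreases from $+\infty$ to $0$ on $(-\infty,w_1]$;
- its critical points, counted with multiplicity, are points $x_k\in[w_k,w_{k+1}]$ with $F(x_k)=(-1)^kc_k$.

This function is unique up to an increasing affine change of variable. Moreover, $\log F$ maps the upper half-plane conformally onto the comb

$$\{\operatorname{Im}z<0\}\setminus\bigcup_{k\ge1}\{x-\mathrm i\pi k:\ x\le\log c_k\}.\tag{7}$$

We normalize by $F(0)=1$, $F(1)=\varepsilon$ and $w_1\ge1$, and call the result $F_{m,h}$. Note that $F_{m,\varepsilon}=F_{m+1,1}$. For $\varepsilon>0$, let $r_m(h)$ be the point of $(w_m,x_m]$ where $|F_{m,h}|=\varepsilon$, and set $r_0(\varepsilon)=1$.

The function *associated* with the order problem is $F_{m,1}$, with $\varepsilon=0$. We say that $F_{m,h}$ is *associated* with the band problem in either of two cases:

$$\text{(i) }\ \rho^2=r_m(h);\qquad\quad\text{(ii) }\ h=1\ \text{ and }\ r_{m-1}(\varepsilon)\le\rho^2\le r_m(1).$$

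**Proposition 7.** *Every band problem and every order problem has an associated function $F$. Put $f(\alpha)=F(\alpha^2)$.*

1. *The function $f$ has finite exponential type $\sigma>0$. The equation $F^2=1$ has exactly $g$ solutions $\zeta_1,\dots,\zeta_g$ in the upper half-plane, and for real $\alpha$,*
$$f(\alpha)=\cos\theta(\alpha),\qquad\theta(\alpha)=\sigma\int_0^\alpha\prod_{k=1}^g\frac{s^2-x_k}{|s^2-\zeta_k|}\,\mathrm ds.\tag{8}$$
2. *The minimal time is $2\sigma$. Up to a constant phase, there are exactly $2^g$ optimal controls. All of them satisfy $p=f$, and $|v|=1$ almost everywhere.*
3. *For the order problem, $g=m-1$. The minimal time $T_m$ satisfies $T_m\ge4\ell m$ for all $m$, and $T_m\le4\ell m+2\log(2m)$ for all large $m$. Here $\ell=0.6627\ldots$ is the Laplace limit, that is, the positive zero of*
$$\eta(z)=\sqrt{1+z^2}+\log\frac z{1+\sqrt{1+z^2}}.$$

The slope $4\ell\approx0.844\pi$ agrees with the times $1.86\pi$, $2.71\pi$ and $3.56\pi$ computed in [11] for $m=2,3,4$.

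*Proof.*

**Step 1: formula (8).** The Laguerre–Pólya representation gives
$$-\frac{F'}F=aw+b+\sum_k\Big(\frac1{w_k-w}-\frac1{w_k}\Big),\qquad a\ge0.$$
This expression stays positive as $w\to-\infty$. Hence $a=0$, $\sum1/w_k<\infty$, and $F=e^{-\beta w}\prod(1-w/w_k)$ with $\beta\ge0$. The product has zero exponential type, and $|F(x_k)|=1$ for large $k$. So $\beta=0$.

By (7), the nonreal zeros of $1-F^2$ are the $g$ points $\zeta_k=(\log F)^{-1}(-\mathrm i\pi k)$ and their conjugates. They are all simple. The real zeros are $0$, which is simple, and the $x_k$ with $k>g$, which are double. Therefore
$$\frac{1-F^2}{F'^2}\prod_{k\le g}(w-x_k)^2$$
is entire, of zero exponential type, and its only zeros are the simple zeros $0$, $\zeta_k$, $\bar\zeta_k$. It is thus a polynomial, and it is positive for small $w>0$. In terms of $f$, this means that for some $\sigma>0$,

$$f'^2\prod_{k\le g}(\alpha^2-\zeta_k)(\alpha^2-\bar\zeta_k)=\sigma^2(1-f^2)\prod_{k\le g}(\alpha^2-x_k)^2.\tag{9}$$

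Integration near $0$ and analytic continuation along $\mathbf R$ give (8).

The derivative $\theta'$ continues holomorphically near infinity, with $\theta'=\sigma+O(\alpha^{-2})$. Hence, for large complex $\alpha$,

$$f=\cos\theta,\qquad\theta=\sigma\alpha+\theta_0+O(1/\alpha),\qquad\theta_0\in\mathbf R.\tag{10}$$

So $f$ has type $\sigma$. As $|f|\le1$ on $\mathbf R$, it belongs to $\mathcal B_\sigma$. It satisfies the constraint of any problem with which $F$ is associated.

**Step 2: comparison.** Let $F$ be associated with a problem. Let $p\in\mathcal B_\sigma$ be even, with $p(0)=1$, and assume that $p$ satisfies the constraint. We claim that $pp^\#=f^2$. The proof is a version of Chebyshev's alternation argument.

Write $pp^\#(\alpha)=Q(\alpha^2)$, with $Q$ entire. Then $Q(0)=1$ and $0\le Q\le1$ on $[0,\infty)$. Put $y_k=x_k$ for all $k\ge1$, except that $y_m=\rho^2$ in case (i). Define
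$$\Xi(w)=w(w-1)F(w)F'(w)\,\frac{w-y_m}{w-x_m},\qquad R=\frac{F^2-Q}{\Xi}.$$
The function $R$ has no pole at $0$.

For the band problem, the other zeros of $\Xi$ are simple and ordered as
$$1<w_1<y_1<w_2<y_2<\cdots.$$
At each $w_k$ we have $F^2-Q\le0$. At $1$ and at each $y_k$ we have $F^2-Q\ge0$. Indeed, either $|F|=1$ at that point, or the point lies in $[1,\rho^2]$ and $|F|=\varepsilon$ there. The sign of $\Xi'$ alternates along these zeros, so all nonzero residues of $R$ have the same sign.

For the order problem, $\Xi$ has a zero of order $2m$ at $1$, which is cancelled by the numerator. The same sign argument applies to the remaining zeros $x_m<w_{m+1}<x_{m+1}<\cdots$.

By (10), $FF'=-\theta'\sin(2\theta)/(4\alpha)$, where $w=\alpha^2$ and $\operatorname{Re}\alpha\ge0$. Take radii $t_n\to\infty$ such that $2(\sigma t_n+\theta_0)\in\frac\pi2+\pi\mathbf Z$. There is $\kappa>0$ such that, on the circles $|w|=t_n^2$ with $n$ large,
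$$|\Xi|\ge\kappa|w|^{3/2}e^{2\sigma|\operatorname{Im}\alpha|},\qquad|F^2-Q|\le2e^{2\sigma|\operatorname{Im}\alpha|}.$$
Thus $R=O(|w|^{-3/2})$ on these circles, and the sum of the enclosed residues tends to $0$. All the residues must then vanish. So $R$ is entire, and $R=0$ by the maximum principle. This proves the claim.

Since $f^2$ has type $2\sigma$, we obtain the following consequence:

$$\text{if an even }p\in\mathcal B_s\text{ with }p(0)=1\text{ satisfies the constraint, then }s\ge\sigma.\tag{11}$$

**Step 3: every band has an associated function.** Fix $\varepsilon>0$ and define $s>0$ by $\cosh s=1/\varepsilon$. Consider $\varepsilon\cos(s\sqrt{\alpha^2-1})$, the continuous analogue of the Chebyshev profile of [22]. It is even, belongs to $\mathcal B_s$, equals $1$ at $0$, and satisfies the band constraint for every $\rho$. By (11), all the functions $F_{m,h}(\alpha^2)$ belong to the normal family $\mathcal B_s$.

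These functions equal $1$ at $0$ and have $m$ zeros in $[1,\sqrt{r_m(h)}]$. Jensen's formula then shows that $r_m(1)\to\infty$.

Next, $r_m$ is continuous. Let $h_n\to h$, and let $F_*$ be a subsequential limit of $F_{m,h_n}$. It has order at most $1/2$, satisfies $F_*(0)=1$ and $F_*(1)=\varepsilon$, and is bounded on $[0,\infty)$. It therefore has infinitely many zeros, all in $[1,\infty)$. By Hurwitz's theorem, the ordered zeros and critical points of $F_{m,h_n}$ converge to those of $F_*$. Uniqueness in the MacLane–Vinberg theorem gives $F_*=F_{m,h}$. Since $|F_*|$ is strictly increasing on $[w_m,x_m]$, we get $r_m(h_n)\to r_m(h)$.

The intervals $[r_{m-1}(\varepsilon),r_m(1)]$ and $r_m([\varepsilon,1])$, $m\ge1$, thus form a connected unbounded chain starting at $1$. They cover $[1,\infty)$.

**Step 4: optimal controls.** By (6) and (11), every feasible time is at least $2\sigma$. For each $k\le g$, choose $\xi_k\in\{\zeta_k,\bar\zeta_k\}$, and put

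$$q=\frac{f'}\sigma\prod_{k\le g}\frac{\alpha^2-\xi_k}{\alpha^2-x_k}.\tag{12}$$

This function is entire, odd and of type $\sigma$. By (9), $qq^\#=1-f^2$. So $(f,q)$ satisfies (6) with $T=2\sigma$, which is therefore the minimal time.

Conversely, let $(p,q)$ be optimal. By Step 2, $pp^\#=f^2$, so $p$ has the same zeros as $f$. An even entire function of exponential type without zeros is constant. Applied to $p/f$, this gives $p=f$.

Then $qq^\#=1-f^2$, which determines the real zeros of $q$. Since $q$ is odd, for each $k$ it vanishes at exactly one of the two pairs $\pm\zeta_k^{1/2}$ and $\pm\bar\zeta_k^{1/2}$. The same quotient argument shows that $q$ is a unimodular multiple of one of the $2^g$ functions (12).

Multiplying $v$ by a constant phase multiplies $q$ by that phase. By Proposition 2, each of these propagators is reached at time $2\sigma$ by exactly one control, and that control has modulus $1$.

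**Step 5: the growth of $T_m$.** The function $G(\xi)=F(1+\xi^2)$ belongs to $\mathcal B_\sigma$, vanishes to order $2m$ at $0$, and satisfies $G(\mathrm i)=1$. Put $k=2m/\sigma$. On the plane cut along the real rays $|\xi|\ge k$, let $S=\sqrt{k^2-\xi^2}$ with $\operatorname{Re}S>0$. The function
$$G(\xi)\,e^{-\sigma S}\Big(\frac{k+S}\xi\Big)^{2m}$$
is holomorphic there. It is bounded because $\operatorname{Re}S\ge|\operatorname{Im}\xi|$. Its modulus is at most $1$ on the cuts, hence everywhere.

At $\xi=\mathrm i$, this inequality reads $\eta(\sigma/2m)\ge0$. Since $\eta'(z)=\sqrt{1+z^2}/z>1$, we obtain $T_m=2\sigma\ge4\ell m$.

For the upper bound, let $\mathsf J_\nu$ and $\mathsf I_\nu$ be the Bessel and modified Bessel functions of order $\nu=2m$, and take
$$p(\alpha)=\mathsf J_\nu\big(s\sqrt{\alpha^2-1}\big)\big/\mathsf J_\nu(\mathrm is).$$
This function is even and entire, equals $1$ at $0$, and vanishes to order $m$ at $1$. On the positive axis, $|\mathsf J_\nu|\le1$ and $\mathsf I_\nu$ is increasing. So $p\in\mathcal B_s$ as soon as $\mathsf I_\nu(s)\ge1$.

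By [23, 10.41.3], uniformly in $z>0$ as $\nu\to\infty$,
$$\mathsf I_\nu(\nu z)\sim\frac{e^{\nu\eta(z)}}{\sqrt{2\pi\nu}\,(1+z^2)^{1/4}}.$$
For $s=\nu\ell+\log\nu$ we have $\nu\eta(s/\nu)\ge\log\nu$, so $\mathsf I_\nu(s)\ge1$ when $\nu$ is large. Then (11) gives $\sigma\le s$. ∎

## V. CONCLUSIONS

### A. Some comments on the result

For a fixed value $K(0)$, the targets of finite cost form a convex set. This yields the $N$-level extension conjectured in [5], under Assumption 1 or 2.

Indeed, let $K$ be a continuous curve of contractions with $K(0)=I$. Extend it by a constant for $\alpha>1$, and then to $\alpha<0$ evenly (Assumption 1) or symmetrically (Assumption 2). Let $K_s$ be its convolution with the Fejér kernel of type $s$, and let $\chi=(\sin s\alpha)^2/(s\alpha)^2$. The function $\chi I+(1-\chi)K_s$ satisfies the conditions of Proposition 1, and it tends to $K$ uniformly as $s\to\infty$.

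Proposition 1 measures the $L^1$ norm and not the duration, and its constant $C$ is not sharp. The minimal times in Propositions 2 and 7 are exact, and they concern the driftless models (2) and (5).

### B. Perspectives

We do not know the set of finite cost targets when the coupling graph is sparse, as for a long chain of rotational levels. Unbounded couplings are also left open, since (4) then gives no bound on the type. Finally, (6) turns the time-optimal synthesis of robust gates into an extremal problem for entire functions, to which the method of Section IV may apply.
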